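\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{\Large A finite characterization of the Cauchy family\\
on the complex space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Cauchy family on $\C^p$ is characterized by means of $7p$ explicit projective transformations.
A distribution that is not concentrated on two complementary projective subspaces is Cauchy if and only if each of these transformations sends it to an affine image of itself.
The known characterization requires this of every projective transformation.
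The least number of transformations that suffices is shown to be at least $3p-2$, to be at most $3p+2\log_2(p+1)+7$ when $p+1$ is prime, and to equal five when $p=1$.
\end{abstract}

\section{Introduction}

Several Cauchy families are singled out by the fact that a large group of transformations moves a member only within its type.
\citet{kni76a} proved this for the real line and the real M\"obius group.
\citet{kni76b} treated the projective group of $\R^p$, for which \citet{dun87} gave an elementary proof, and \citet{dun88} treated the conformal group.
\citet{kat} obtained the complex counterpart.
Their Cauchy family on $\C^p$ consists of the invertible affine images of
\begin{equation}
\gamma(dz)=\pi^{-p}\,p!\,(1+\|z\|^2)^{-(p+1)}\,dz. \label{eq:gamma}
\end{equation}
They showed that a distribution giving no mass to hyperplanes belongs to this family if and only if every projective transformation sends it to an affine image of itself.

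This criterion imposes a continuum of conditions, each involving an unknown affine map.
We prove that $7p$ of the conditions, fixed in advance, imply all the others.
The assumption on hyperplanes is weakened at the same time: it is enough that the distribution is not concentrated on two complementary projective subspaces.
We also prove that linear growth in $p$ cannot be avoided, since no set of fewer than $3p-2$ conditions suffices, even among distributions with positive analytic densities.
The coefficient $3$ is best possible, because $3p+O(\log p)$ conditions suffice when $p+1$ is prime.
In the plane the exact number is five.

Section 2 introduces the transformations.
Section 3 states and proves the two theorems.
Section 4 compares them with earlier characterizations and discusses their assumptions.

\section{A set of transformations}

Put $n=p+1$.
We embed $\C^p$ in the projective space $\PP^p=\PP(\C^n)$ by sending $z$ to the line through $x=(z_1,\ldots,z_p,1)'$.
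A matrix $g\in\GL(n,\C)$ acts on $\PP^p$, and in the coordinate $z$ the action reads
$$
M_g(z)=\frac{az+b}{cz+d},\qquad g=\begin{pmatrix}a&b\\c&d\end{pmatrix},
$$
with $a$ of size $p\times p$.
The matrices with $c=0$ form the affine subgroup $\mathrm{A}(n,\C)$.
For a probability measure $\mu$ on $\C^p$, let $g\cdot\mu$ be its image on $\PP^p$.
We say that $\mu$ \emph{passes} $g$, or $M_g$, if
$$
g\cdot\mu=\alpha\cdot\mu\quad\mbox{for some }\alpha\in\mathrm{A}(n,\C).
$$
This includes the requirement that $cz+d\neq0$ almost surely.

Let $W$ be the space of complex row vectors of length $n$.
Write $e_1,\ldots,e_p$ for its first $p$ standard basis vectors, and $e_0=(0,\ldots,0,1)$.
We call $e_0g=(c,d)$ the \emph{pole} of $g$.
The transformations used below are
\begin{equation}
M_{j,t}(z)=\frac{(z_1,\ldots,z_{j-1},1,z_{j+1},\ldots,z_p)'}{z_j-t},\qquad 1\leq j\leq p,\quad t\in\C. \label{eq:tests}
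\end{equation}
The pole of $M_{j,t}$ is $e_j-te_0$.

The measure $\gamma$ is the probability measure on $\PP^p$ invariant under the unitary group $U(n)$ \citep[Lemma 1]{kat}.
Every invertible matrix is an upper triangular matrix times a unitary one.
Hence the Cauchy family is $\{g\cdot\gamma\,;\,g\in\GL(n,\C)\}$, and (\ref{eq:gamma}) gives
\begin{equation}
\frac{d(g\cdot\gamma)}{d\gamma}(x)\ \propto\ \frac{\|x\|^{2n}}{\|g^{-1}x\|^{2n}}. \label{eq:ratio}
\end{equation}

We call $\mu$ \emph{non-degenerate} if $\mu\{\PP(V_1)\cup\PP(V_2)\}<1$ for every decomposition $\C^n=V_1\oplus V_2$ into nonzero subspaces.
A measure that vanishes on hyperplanes is non-degenerate, but atoms are also allowed.
For $p=1$ the condition says that the support has at least three points.

\section{Main results and their proofs}

Let $s_1,\ldots,s_{2p}$ be real numbers that are algebraically independent over $\Q$.
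Almost every choice has this property.
By the Lindemann--Weierstrass theorem one may take $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\ldots$, using the first $2p$ primes.
Put
$$
T_j=\{0,\ 1,\ -1,\ i,\ -i,\ s_j,\ is_{p+j}\},\qquad j=1,\ldots,p.
$$

\begin{thm}\label{thm:main}
A non-degenerate probability measure $\mu$ on $\C^p$ is a Cauchy distribution if and only if it passes the $7p$ transformations $M_{j,t}$ with $1\leq j\leq p$ and $t\in T_j$.
\end{thm}

\begin{proof}
\noindent[Existence]
If $\mu$ is Cauchy, so is $g\cdot\mu$, and any two Cauchy distributions are affine images of each other.
Thus $\mu$ passes every $g$. \vspace{0.3cm}

\noindent[Uniqueness]
As in \citet{dun87} and \citet{kat}, the aim is to show that the isotropy group of $\mu$ is compact and transitive.
Define
$$
K=\{k\in\mathrm{SL}(n,\C)\,;\,k\cdot\mu=\mu\},\qquad
O=\{\lambda e_0k\,;\,k\in K,\ \lambda\in\C\setminus\{0\}\}\subset W.
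$$
The compactness argument in the first lemma goes back to \citet{fur}.

\begin{lem}\label{lem:group}
Let $\mu$ be non-degenerate.
\begin{enumerate}[(a)]
\item The group $K$ is compact.
\item The measure $\mu$ passes $g$ if and only if the pole of $g$ lies in $O$.
\item If $K$ is transitive on $\PP(W)$, then $\mu$ is Cauchy.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The group $K$ is closed.
Suppose that $k_r\in K$ and $\|k_r\|\to\infty$.
Along a subsequence, $k_r/\|k_r\|$ tends to a nonzero singular matrix $B$, and $k_r(\ker B)$ tends to a subspace $V_2$ in the Grassmannian.
Let $V_1$ be the range of $B$, and let $\delta$ be the distance in $\PP^p$ to $\PP(V_1)\cup\PP(V_2)$.
Then $\delta(k_rx)\to0$ for every $x$, whether or not $x\in\PP(\ker B)$.
By invariance and bounded convergence, $\int\delta\,d\mu=0$.
Since $\dim V_1+\dim V_2=n$, either $\C^n=V_1\oplus V_2$ or $\mu$ is concentrated on a hyperplane.
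Both cases contradict non-degeneracy.

(b) A matrix $\alpha$ is affine exactly when $e_0\alpha$ is proportional to $e_0$.
If $g\cdot\mu=\alpha\cdot\mu$ with $\alpha$ affine, then a scalar multiple of $\alpha^{-1}g$ lies in $K$, so $e_0g\in O$.
Conversely, if $e_0g=\lambda e_0k$ with $k\in K$, then $\alpha=gk^{-1}$ is affine and $g\cdot\mu=\alpha\cdot\mu$.

(c) By (a), there is a matrix $h$ with $h^{-1}Kh\subset U(n)$.
This group is transitive on $\PP(W)$ and hence, on taking adjoints, on $\PP^p$.
It preserves both $h^{-1}\cdot\mu$ and $\gamma$.
A transitive compact group has only one invariant probability measure, so $\mu=h\cdot\gamma$.
\end{proof}

It remains to deduce transitivity from the finitely many known points of $O$.
Let $k\in K$ act on $W$ by $\xi\mapsto\xi k^{-1}$.
Fix an invariant inner product $\langle\cdot,\cdot\rangle$ on $W$, with norm $\|\cdot\|_K$, so that $K$ becomes a subgroup of $SU(W)$.
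A \emph{form of bidegree} $(d_1,d_2)$ is a complex polynomial in $\xi$ and $\bar\xi$ that is homogeneous of degree $d_1$ in $\xi$ and of degree $d_2$ in $\bar\xi$.
The next three lemmas hold for every non-degenerate $\mu$.

\begin{lem}\label{lem:finite}
If $K$ is finite, the cross-ratios of collinear quadruples in the image of $O$ in $\PP(W)$ generate a field of transcendence degree at most $p$ over $\Q$.
\end{lem}

\begin{proof}
In a suitable basis of $W$, the matrices of the finite group $K$ have algebraic entries.
Scale the coordinates of $e_0$ in this basis so that one of them equals $1$, and adjoin the other $p$ to $\overline{\Q}$.
Every point of the orbit has homogeneous coordinates in the resulting field.
The field therefore contains the cross-ratios, which do not depend on the basis.
\end{proof}

\begin{lem}\label{lem:quartic}
If $K$ is infinite and every $K$-invariant form of bidegree $(2,2)$ is constant on the unit sphere of $W$, then $K$ is transitive on $\PP(W)$.
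\end{lem}

\begin{proof}
Let $\mathfrak p=i\,\mathrm{Lie}(K)$.
This is a nonzero real space of traceless Hermitian operators on $W$, with inner product $\tr(XY)$.
Define the moment map $J:W\to\mathfrak p$ by
$$
\tr\{J(v)X\}=\langle Xv,v\rangle\qquad(X\in\mathfrak p).
$$
Then $\|J(v)\|^2$ is a nonzero invariant form of bidegree $(2,2)$, so it is a positive constant on the unit sphere.
Suppose that $v,w$ are orthonormal and that
\begin{equation}
\operatorname{Re}\langle Xv,w\rangle=0\qquad(X\in\mathfrak p). \label{eq:normal}
\end{equation}
Then $J\{(v+w)/\sqrt2\}=\{J(v)+J(w)\}/2$.
The three values of $J$ have the same norm, and so $J(v)=J(w)$.

It follows that the identity component $K^0$ is irreducible on $W$.
Otherwise $W$ is an orthogonal sum of nonzero $K^0$-invariant subspaces $W_1,W_2$.
Condition (\ref{eq:normal}) holds for $v\in W_1$ and $w\in W_2$, so $J$ takes a single value $J_0$ on the unit vectors of $W_1\cup W_2$.
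Summing over an orthonormal basis in $W_1\cup W_2$ gives $n\tr(J_0X)=\tr X=0$ for all $X\in\mathfrak p$.
Thus $J_0=0$, a contradiction.

Choose a maximal torus of $K^0$, let $\mathfrak a\subset\mathfrak p$ be $i$ times its Lie algebra, and identify weights with elements of $\mathfrak a$.
Let $v$ be a unit highest weight vector, of weight $\lambda$.
The orthogonal complement of $\mathfrak a$ in $\mathfrak p$ lies in the sum of the root spaces, and these map $v$ into $v^\perp$.
Hence $J(v)=\lambda$.
As an operator, $\lambda$ acts on the space of weight $\sigma$ by the scalar $\tr(\lambda\sigma)$.
Every weight satisfies $\|\sigma\|\leq\|\lambda\|$, and the highest weight has multiplicity one.
So the largest eigenvalue of $\lambda$ is $\|\lambda\|^2$, with eigenspace $\C v$.

Suppose that the orbit of $\C v$ in $\PP(W)$ is not open.
Its tangent space, the projection of $\{iXv\,;\,X\in\mathfrak p\}$ on $v^\perp$, then has a unit normal $iw\in v^\perp$ for the real inner product.
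The pair $v,w$ satisfies (\ref{eq:normal}).
Therefore $J(w)=\lambda$ and $\langle\lambda w,w\rangle=\|\lambda\|^2$, which is impossible for $w\perp v$.
The orbit is thus open and compact, and it equals $\PP(W)$.
\end{proof}

\begin{lem}\label{lem:smooth}
If a nonzero form of bidegree $(d_1,d_2)$ vanishes on $O$, then some form of that bidegree vanishes on $O$ and has nonzero real differential at $e_0$.
\end{lem}

\begin{proof}
Among the nonzero forms vanishing on $O$ whose bidegree $(c_1,c_2)$ satisfies $c_1\leq d_1$ and $c_2\leq d_2$, choose $G$ with $c_1+c_2$ least.
It is not constant, so one of its derivatives $\partial G/\partial\xi_l$, $\partial G/\partial\bar\xi_l$ is a nonzero form.
By minimality, this derivative is nonzero at some point $\lambda e_0k$ of $O$.
The form $G(\lambda\xi k)\,\xi_n^{d_1-c_1}\bar\xi_n^{\,d_2-c_2}$ has the required properties.
\end{proof}

Now let $\mu$ pass the transformations in the theorem.
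By Lemma \ref{lem:group}(b), $O$ contains $e_0$ and $e_j-te_0$ for all $t\in T_j$.
For distinct $t,t',t''\in T_j$, the number $(t''-t)/(t'-t)$ is a cross-ratio of four of these points.
In particular $s_1,\ldots,s_{2p}$ occur as cross-ratios, so $K$ is infinite by Lemma \ref{lem:finite}.

Suppose that $K$ is not transitive on $\PP(W)$.
Lemma \ref{lem:quartic} gives an invariant form $F$ of bidegree $(2,2)$ that is not constant on the unit sphere.
For a suitable constant $C$, the nonzero form $F(\xi)-C\|\xi\|_K^4$ vanishes on $O$.
By Lemma \ref{lem:smooth}, some form $G$ of bidegree $(2,2)$ vanishes on $O$ and has $dG(e_0)\neq0$.

For real $x,y$, the function $G(xe_0+ye_j)$ is a homogeneous polynomial of degree four.
It vanishes in the five distinct directions $(1,0)$ and $(-t,1)$, $t\in\{0,1,-1,s_j\}$, so it is zero.
Since $i(e_j-ite_0)=te_0+ie_j$, the polynomial $G(xe_0+iye_j)$ vanishes at $(1,0)$ and $(t,1)$, $t\in\{0,1,-1,s_{p+j}\}$, and is also zero.
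Finally, $G$ vanishes on $\C e_0$.
Thus $dG(e_0)$ annihilates $e_j$ and $ie_j$ for $0\leq j\leq p$, a contradiction.
Hence $K$ is transitive, and $\mu$ is Cauchy by Lemma \ref{lem:group}(c).
\end{proof}

Call a set of projective transformations \emph{determining} if every non-degenerate probability measure on $\C^p$ that passes all of them is Cauchy.
Let $m(p)$ be the least size of a determining set.
The transformations need not be of the form (\ref{eq:tests}).

\begin{thm}\label{thm:number}
The following statements hold.
\begin{enumerate}[(i)]
\item For every $p\geq1$, $3p-2\leq m(p)\leq7p$.
Moreover, any set of fewer than $3p-2$ projective transformations is passed by a non-Cauchy distribution with a positive real-analytic density.
\item $m(1)=5$.
\item If $p+1$ is prime, then $m(p)\leq3p+2\log_2(p+1)+7$.
\end{enumerate}
In particular, $\liminf_{p\to\infty}m(p)/p=3$.
\end{thm}

\begin{proof}
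\noindent[General dimension]
The upper bound in (i) is Theorem \ref{thm:main}.
The lower bound rests on the following lemma.
Its first step, perturbing a matrix of maximal rank, is a standard device for spaces of singular matrices \citep[cf.][]{fla}.

\begin{lem}\label{lem:quadric}
Let $v_1,\ldots,v_N$ span $\C^n$.
If every Hermitian matrix $R$ with $v_l^*Rv_l=0$ for all $l$ is singular, then $N\geq3n-4$.
\end{lem}

\begin{proof}
Work in the real space of Hermitian matrices with the trace inner product.
Let $S$ be the span of the $v_lv_l^*$ and put $L=S^\perp$, so that all matrices in $L$ are singular.

Take $Q\in L$ of maximal rank, a unit vector $w\in\ker Q$, and any $R\in L$.
For small real $\varepsilon$ the rank of $Q+\varepsilon R$ is constant.
Hence the orthogonal projection $P_\varepsilon$ on its kernel is smooth in $\varepsilon$.
Put $w_\varepsilon=P_\varepsilon w$, and let $\dot w$ be its derivative at $0$.
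Differentiating $(Q+\varepsilon R)w_\varepsilon=0$ and $P_\varepsilon w_\varepsilon=w_\varepsilon$ gives
$$
Rw=-Q\dot w,\qquad P_0\dot w=0.
$$
So $\dot w=-Q^+Rw$, where $Q^+$ is the Moore--Penrose inverse.
Also $w^*Rw=0$ for every $R\in L$, which means that $ww^*\in S$.
This conclusion holds for every kernel vector of every matrix of maximal rank in $L$.
In particular, $w_\varepsilon w_\varepsilon^*\in S$.

Let $\Pi$ be the orthogonal projection on $w^\perp$, and put $\Phi(A)=\Pi A\Pi$.
The second derivative of $\Phi(w_\varepsilon w_\varepsilon^*)$ at $0$ is $2\dot w\dot w^*$.
Therefore
$$
uu^*\in\Phi(S)\quad\mbox{for all }u\in U=\{Q^+Rw\,;\,R\in L\}\subset w^\perp.
$$
Let $a$ and $b$ be the complex dimensions of $U\cap iU$ and $U+iU$.
The real space $U$ has dimension $a+b$.
So does $Lw$, since it lies in the range of $Q$, on which $Q^+$ is injective.

The kernel of $\Phi$ is $\{wy^*+yw^*\,;\,y\in\C^n\}$.
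It has dimension $2n-1$, and its orthogonal complement is $\{R\,;\,Rw=0\}$.
Consequently
\begin{equation}
\dim(S\cap\ker\Phi)=2n-1-\dim_\R Lw=2n-1-a-b. \label{eq:kernel}
\end{equation}

Choose a complex basis $u_1,\ldots,u_b$ of $U+iU$ from $U$, with the first $a$ vectors in $U\cap iU$.
Complete it to a basis of $w^\perp$ by $n-1-b$ of the vectors $\Pi v_l$.
The space $\Phi(S)$ contains the rank-one matrices of these added vectors.
By polarization it also contains $u_ju_l^*+u_lu_j^*$ for $j\leq l\leq b$, and $i(u_1u_l^*-u_lu_1^*)$ for $2\leq l\leq a$.
All these matrices are linearly independent, so
$$
\dim\Phi(S)\geq(n-1-b)+\frac{b(b+1)}2+(a-1).
$$
Adding (\ref{eq:kernel}) yields $N\geq\dim S\geq3n-3+b(b-3)/2\geq3n-4$.
\end{proof}

Take at most $3p-3$ transformations.
Their poles, together with $e_0$, are at most $3n-5$ row vectors $\xi^{(l)}$.
We claim that there are $h\in\GL(n,\C)$ and $0<r<n$ such that the lines $\C\xi^{(l)}h$ lie in one orbit of $H=U(r)\times U(n-r)$.

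If the $\xi^{(l)}$ do not span $W$, choose $h$ so that all $\xi^{(l)}h$ lie in $\C^r\times\{0\}$.
If they span $W$, Lemma \ref{lem:quadric} gives a nonsingular Hermitian $Q$ with $\xi^{(l)}Q\xi^{(l)*}=0$ for all $l$.
This matrix is indefinite, so $Q=h\operatorname{diag}(I_r,-I_{n-r})h^*$ with $0<r<n$.
The two blocks of each $\xi^{(l)}h$ then have equal norms.
The claim follows in both cases.

Define an $H$-invariant probability measure $\nu$ by
$$
\frac{d\nu}{d\gamma}(x)\ \propto\ 1+\frac{|x_1|^2+\cdots+|x_r|^2}{\|x\|^2}.
$$
The measure $\mu=h\cdot\nu$ has a positive real-analytic density on $\C^p$ and is invariant under $hHh^{-1}$.
By Lemma \ref{lem:group}(b), it passes the given transformations.
At $x=(1,0,\ldots,0,t)'$ with $t$ real, the ratio (\ref{eq:ratio}) is a rational function of $t$ with no complex zeros other than $\pm i$.
There $d\nu/d\gamma$ is proportional to $(2+t^2)/(1+t^2)$.
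Hence neither $\nu$ nor $\mu$ is Cauchy. \vspace{0.3cm}

\noindent[The plane]
For $p=1$, identify the pole of $g$ with the point $M_g^{-1}(\infty)$ of the Riemann sphere.
Lemma \ref{lem:group}(b) says that $\mu$ passes $g$ exactly when this point lies in the $K$-orbit of $\infty$.

Any five points of the sphere are contained in the union of two disjoint circles.
This is clear if they lie on one circle.
Otherwise a facet of their convex hull in $\R^3$ determines a circle through at least three of them.
The remaining one or two points lie in one open disc bounded by that circle, and hence on a circle inside the disc.

Given at most four transformations, apply this to their poles and $\infty$.
A M\"obius map $M_h^{-1}$ takes the two circles to $|z|=\rho$ and $|z|=1/\rho$.
Their union is one orbit of the group generated by $z\mapsto e^{i\theta}z$ and $z\mapsto1/z$.
This group preserves the probability measure $\nu$ with $d\nu/d\gamma\propto1+|x_1x_2|^2/\|x\|^4$.
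At $x=(1,t)'$ this function equals $(1+3t^2+t^4)/(1+t^2)^2$, so $\nu$ is not Cauchy, by the argument above.
Since $h\cdot\nu$ passes the transformations, $m(1)\geq5$.

For the reverse inequality, take real algebraically independent $s,s'$ close to $4$ and $1$, respectively.
Let a non-degenerate $\mu$ pass $z\mapsto1/(z-t)$ for $t\in\{0,s,-4,i,-is'\}$.
By Lemma \ref{lem:finite}, $K$ is infinite.
An infinite proper closed subgroup of the rotation group of the sphere is conjugate to $SO(2)$ or $O(2)$.
So, if $K$ is not transitive, the six points $\infty,0,s,-4,i,-is'$ lie in the union of two disjoint circles.

If one circle contains three of $\infty,0,s,-4$, it is the real axis, and the other circle crosses it because it contains $i$ and $-is'$.
Hence each circle contains exactly two of these four points.
Likewise each contains exactly two of $\infty,0,i,-is'$.
If $0$ and $\infty$ are on the same circle, that circle is a line separating $s$ from $-4$, and it meets the other circle.

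In the remaining case one circle passes through $0$, one nonzero real point and one nonzero imaginary point.
The other is the line through the two finite points left over.
When $(s,s')=(4,1)$, the four possibilities are mirror images of the circle with diameter $[4,i]$ and the line through $-4$ and $-i$.
The distance from the centre to the line is $8/\sqrt{17}$, which is less than the radius $\sqrt{17}/2$.
This strict inequality persists for $(s,s')$ near $(4,1)$, so the circles meet again.
Thus $K$ is transitive, $\mu$ is Cauchy, and $m(1)=5$. \vspace{0.3cm}

\noindent[Prime dimension]
By (ii), we may assume that $n=p+1$ is an odd prime.
One more lemma is needed, to deal with groups that permute $n$ orthogonal lines.

\begin{lem}\label{lem:perm}
Let $q_1,\ldots,q_n$ be polynomials of degree at most two, and let $q_0$ be a real polynomial of degree two with no real root.
Put $f=(q_1/q_0,\ldots,q_n/q_0)$.
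Let $t_1,\ldots,t_N$ be real and algebraically independent over $\Q$, with $N>2\log_2n+5$.
If the vectors $f(t_1),\ldots,f(t_N)$ are permutations of one another, then $f$ is constant.
\end{lem}

\begin{proof}
Let $\omega,\bar\omega$ be the roots of $q_0$, and put $y=(t-\omega)/(t-\bar\omega)$.
Then $f(t)=c+yu+y^{-1}u'$ for some $c,u,u'\in\C^n$.
Suppose that $(u,u')\neq(0,0)$.

Let $y_k$ correspond to $t_k$.
Since $t_k\in\Q(\omega,\bar\omega,y_k)$, some $N-2$ of the $y_k$ are algebraically independent.
On the field they generate there is a non-archimedean absolute value, a weighted Gauss norm, that gives them distinct sizes.
Extend it to an absolute value $|\cdot|_*$ on $\C$, and let $\|\cdot\|_*$ be the corresponding maximum norm on $\C^n$.
The equality $\|y_ku\|_*=\|y_k^{-1}u'\|_*$ holds for at most one of these $N-2$ indices.
After interchanging $(y,u)$ with $(y^{-1},u')$ if necessary, and relabelling, there are $D\geq(N-3)/2$ indices such that
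$$
\|y_k^{-1}u'\|_*<\rho_k:=\|y_ku\|_*\quad(1\leq k\leq D),\qquad\rho_1>\cdots>\rho_D.
$$
Put $r=f(t_D)$ and $A=\{j\,;\,|u_j|_*=\|u\|_*\}$.
For $k<D$ the ultrametric inequality gives
$$
|f_j(t_k)-r_j|_*=\rho_k\quad(j\in A),\qquad|f_j(t_k)-r_j|_*<\rho_k\quad(j\notin A).
$$

Fix $j\in A$ and $k<D$, and let $B$ be the open ball of radius $\rho_k$ about $r_j$.
The index sets $\{l\,;\,r_l\in B\}$ and $\{l\,;\,f_l(t_k)\in B\}$ have the same size, because $f(t_k)$ is a permutation of $r$.
They agree outside $A$, and $j$ belongs only to the first.
Hence some $l\in A$ belongs only to the second, and for this index $|r_l-r_j|_*=\rho_k$.

The closed ball of radius $\rho_k$ about $r_j$ thus contains two disjoint closed balls of radius $\rho_{k+1}$, centred at $r_j$ and $r_l$.
By downward induction on $k$, it contains at least $2^{D-k}$ distinct coordinates of $r$.
Therefore $n\geq2^{D-1}$, so $N\leq2\log_2n+5$, a contradiction.
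\end{proof}

Let $N=\lfloor2\log_2n\rfloor+6$, and let $t_1,\ldots,t_N,s_2,\ldots,s_p$ be real and algebraically independent.
Put
$$
T_1'=\{t_1,\ldots,t_N,\ i,\ 2i,\ 3i,\ 1+i\},\qquad T_j'=\{0,1,is_j\}\quad(2\leq j\leq p).
$$
Let a non-degenerate $\mu$ pass the $3p+N+1$ transformations $M_{j,t}$ with $t\in T_j'$.
It suffices to prove that $K$ is transitive.
The cross-ratios $(t_k-t_1)/(t_2-t_1)$, $k\geq3$, and $is_j$ are $N+p-3>p$ algebraically independent numbers.
So $K$ is infinite, by Lemma \ref{lem:finite}.

Write $E_j$ for the complex span of $e_0$ and $e_j$.
We use two facts.
\begin{enumerate}[(A)]
\item No nonzero form of bidegree $(1,1)$ or $(2,0)$ vanishes on $O$.
\item Every form of bidegree $(2,2)$ that vanishes on $O$ vanishes on $E_1$.
\end{enumerate}
For (A), note that the zeros in $\PP(E_j)$ of a nonzero form on $E_j$ of either bidegree are contained in a circle.
The orbit has four points in $\PP(E_j)$ that lie on no circle.
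A form of either bidegree that vanishes on $O$ therefore vanishes on every $E_j$, and its differential at $e_0$ is zero.
Lemma \ref{lem:smooth} now gives (A).

For (B), write the value of the form at $e_1-te_0$ as $\phi(t,\bar t)$, where $\phi$ has degree at most two in each variable.
The polynomial $\phi(t,t)$ has $N>4$ roots, so it is zero.
Thus $\phi(t,\bar t)=(t-\bar t)\phi_1(t,\bar t)$, where $\phi_1$ has degree at most one in each variable.
Since $\phi_1(t,\bar t)$ vanishes at $i,2i,3i,1+i$, which lie on no circle, it is zero.

The group $K$ is irreducible on $W$.
Indeed, if $P$ were the orthogonal projection on a nonzero proper invariant subspace, a form $\|P\xi\|_K^2-C\|\xi\|_K^2$ would contradict (A).
By Clifford's theorem, the irreducible $K^0$-submodules of $W$ have equal dimensions, and $K$ permutes the isotypic components transitively.
Now $n$ is prime, and $K^0$ does not consist of scalars because it is an infinite subgroup of $SU(W)$.
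So either $W$ is an orthogonal sum of $n$ lines permuted by $K$, or $K^0$ is irreducible.

Suppose first that $K$ permutes $n$ orthogonal lines, with projections $P_1,\ldots,P_n$.
For $\xi=e_1-te_0$, put $f_l(t)=\|P_l\xi\|_K^2/\|\xi\|_K^2$.
The vectors $f(t_k)$ are permutations of one another.
By Lemma \ref{lem:perm}, each $f_l$ is equal to a constant $c_l$ on the real axis.
The Hermitian form $\|P_l\xi\|_K^2-c_l\|\xi\|_K^2$ then vanishes for real $t$, so
$$
f_l(t)=c_l+d_l\,\frac{\operatorname{Im}t}{\|e_1-te_0\|_K^2}\qquad(t\in\C)
$$
for some real $d_l$.
The form $\sum_l\|P_l\xi\|_K^4$ is $K$-invariant, so (B) shows that $\sum_lf_l(t)^2$ is constant on $\C$.
Hence $\sum_l(c_l+d_ly)^2$ is constant for $y$ in an interval, and all $d_l$ are zero.
Thus $\|P_l\xi\|_K^2=c_l\|\xi\|_K^2$ on $E_1$.
Each $P_l$ has rank one and so annihilates a nonzero vector of $E_1$.
All $c_l$ are therefore zero, contrary to $\sum_lc_l=1$.

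It follows that $K^0$ is irreducible.
Its centre is finite by Schur's lemma, so its complexified Lie algebra is semisimple.
This algebra is simple, since a module of prime dimension is not a nontrivial tensor product.
We now use a theorem of Gabber (\citealp[Theorem 1.6]{katz}; see also \citealp[Theorem 2.1]{fz}).
It implies that a simple complex Lie algebra acting irreducibly in odd prime dimension $n$ either is $\mathfrak{sl}_n$ or preserves a nondegenerate quadratic form $q$.

In the second case $q$ is unique up to a scalar, by Schur's lemma.
The compact group $K$ normalizes $K^0$, so it preserves $|q|^2$.
Thus $|q(\xi)|^2-C\|\xi\|_K^4$ vanishes on $O$ for some $C$, and by (B) it vanishes on $E_1$.
Since $q$ vanishes at a nonzero vector of $E_1$, we have $C=0$.
Then $q$ vanishes on $O$, contrary to (A).
The algebra is therefore $\mathfrak{sl}_n$, and $K=SU(W)$ is transitive.
This proves (iii).
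\end{proof}

\section{Relationships with existing characterizations}

Theorem \ref{thm:main} contains the theorem of \citet{kat}, because a measure vanishing on hyperplanes is non-degenerate.
Some assumption of this kind is needed.
A two-point distribution passes every transformation that is defined at both atoms, since its image is a two-point distribution with the same weights.
For $p=1$ the family is the planar conformal Cauchy family, which \citet{dun88} characterized among non-atomic measures using all inversions.
Theorem \ref{thm:number}(ii) characterizes it by five M\"obius maps, among all measures whose support has at least three points.

Characterizations by a single transformation are known on the real line.
\citet{wil} showed that, for a suitable fixed $b$, a variable $X$ is standard Cauchy if and only if $(1+bX)/(b-X)$ has the same law as $X$.
There the image law is prescribed, and one distribution is characterized.
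Our conditions leave every affine map unknown and characterize the whole family.
They also differ from the requirement that one non-affine map preserve the type of $\mu$.
That requirement applies the map to every affine image of $\mu$, and so involves infinitely many poles.

Lemma \ref{lem:quartic} is closely related to known results on linear groups with an irreducible symmetric power; see \citet{gur} and the references there.
The direct proof given above uses the squared norm of the moment map, a function studied by \citet{kir} and \citet{nes}.

Finally, transcendental poles are not essential in Theorem \ref{thm:main}.
Let the $s_l$ be any real numbers outside $\{0,1,-1\}$, and let a non-degenerate $\mu$ pass the corresponding transformations.
The last step of the proof shows that every invariant form of bidegree $(2,2)$ is constant on the unit sphere.
So $\mu$ is Cauchy unless $K$ is finite.
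Suppose that $K$ is finite, and let $P_\chi$ be the projections on the joint eigenspaces of a normal abelian subgroup.
The form $\sum_\chi\|P_\chi\xi\|_K^4$ is invariant, and its constancy forces that subgroup to be scalar.
By Jordan's theorem, $K$ has a normal abelian subgroup of index bounded in terms of $n$.
Hence $K$ has bounded order and lies in one of finitely many conjugacy classes.
As in Lemma \ref{lem:finite}, the vector $(s_1,\ldots,s_{2p})$ of cross-ratios is then a value of one of finitely many rational maps from $\PP^p$ to $\C^{2p}$.
Theorem \ref{thm:main} therefore holds for all $(s_1,\ldots,s_{2p})$ outside a proper algebraic subset of $\R^{2p}$, and in particular for suitable integers.

The exact value of $m(p)$ for $p\geq2$ is not determined here, and we do not know whether $m(p)/p$ converges.

\begin{thebibliography}{99}

\bibitem[Dunau and S\'enateur(1987)]{dun87}
Dunau, J.-L. and S\'enateur, H. (1987).
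An elementary proof of the Knight--Meyer characterization of the Cauchy distribution.
\textit{J. Multivariate Anal.} \textbf{22}, 74--78.

\bibitem[Dunau and S\'enateur(1988)]{dun88}
Dunau, J.-L. and S\'enateur, H. (1988).
Une caract\'erisation du type de la loi de Cauchy-conforme sur $\R^n$.
\textit{Probab. Theory Related Fields} \textbf{77}, 129--135.

\bibitem[Flanders(1962)]{fla}
Flanders, H. (1962).
On spaces of linear transformations with bounded rank.
\textit{J. London Math. Soc.} \textbf{37}, 10--16.

\bibitem[Flannery and Zalesski(2025)]{fz}
Flannery, D. L. and Zalesski, A. E. (2025).
Prime degree irreducible representations of simple algebraic groups and finite simple groups of Lie type.
arXiv:2512.18145.

\bibitem[Furstenberg(1963)]{fur}
Furstenberg, H. (1963).
Noncommuting random products.
\textit{Trans. Amer. Math. Soc.} \textbf{108}, 377--428.

\bibitem[Guralnick and Tiep(2008)]{gur}
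Guralnick, R. M. and Tiep, P. H. (2008).
Symmetric powers and a problem of Koll\'ar and Larsen.
\textit{Invent. Math.} \textbf{174}, 505--554.

\bibitem[Kato and McCullagh(2014)]{kat}
Kato, S. and McCullagh, P. (2014).
A characterization of a Cauchy family on the complex space.
arXiv:1402.1905.

\bibitem[Katz(1990)]{katz}
Katz, N. M. (1990).
\textit{Exponential Sums and Differential Equations}.
Princeton University Press.

\bibitem[Kirwan(1984)]{kir}
Kirwan, F. C. (1984).
\textit{Cohomology of Quotients in Symplectic and Algebraic Geometry}.
Princeton University Press.

\bibitem[Knight(1976)]{kni76a}
Knight, F. B. (1976).
A characterization of the Cauchy type.
\textit{Proc. Amer. Math. Soc.} \textbf{55}, 130--135.

\bibitem[Knight and Meyer(1976)]{kni76b}
Knight, F. B. and Meyer, P. A. (1976).
Une caract\'erisation de la loi de Cauchy.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{34}, 129--134.

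\bibitem[Ness(1984)]{nes}
Ness, L. (1984).
A stratification of the null cone via the moment map.
\textit{Amer. J. Math.} \textbf{106}, 1281--1329.

\bibitem[Williams(1969)]{wil}
Williams, E. J. (1969).
Cauchy-distributed functions and a characterization of the Cauchy distribution.
\textit{Ann. Math. Statist.} \textbf{40}, 1083--1085.

\end{thebibliography}

\end{document}
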